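# Sharp Limits on Correlation in Normalized Lévy Random Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized inhomogeneous Lévy random fields have been proposed as a flexible replacement for the Dirichlet process. We determine how much correlation they can express without kernel smoothing or further mixing. For a partition into $n$ cells of equal prior mean, the correlation matrix of the cell probabilities is within $2\log n+O(\log\log n)$, in trace norm, of a one-factor matrix (rank one plus diagonal). For each fixed $k\ge2$, the supremum of its $k$th eigenvalue over all fields and all such partitions is $2(\log n)/(k-1)+O(\log\log n)$. For gamma and stable fields the second eigenvalue is at most $3n/(n-2)$, and gamma fields show that the constant 3 is sharp. The logarithmic upper bound requires only independence, not infinite divisibility.

## 1 Introduction and Overview

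Dividing an independent-increment random measure by its total mass is a standard way to construct a nonparametric prior (Regazzini et al., 2003; Lijoi et al., 2026). Wolpert and Ickstadt (1998) showed how to simulate such measures, which they call Lévy random fields, when the Lévy measure varies from place to place. Among the defects of the Dirichlet process they list its negative correlations and its inability to express spatial correlation. In their section 5.3 they offer normalized inhomogeneous fields as a remedy for its limitations. Here we ask how far that remedy can go.

Let $X$ be a Lévy random field on a space $\mathcal S$ and let $\mathcal D=X/X(\mathcal S)$. Call a partition $A_1,\dots,A_n$ *equiprobable* if $\mathrm E\,\mathcal D(A_i)=1/n$ for all $i$. Let $R$ be the correlation matrix of the $\mathcal D(A_i)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

The first eigenvalue can be of order $n$, because all cells share a denominator. Correlation that is strong at short range and weak at long range requires further large eigenvalues. We measure these by the *excess*
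$$\operatorname{exc}(R)\equiv\sum_{k\ge2}(\lambda_k-1)_+ .$$
For equiprobable partitions the excess is less than one under the Dirichlet process. For a spatial model such as $R_{ij}=\rho^{|i-j|}$ it is of order $n$. Our main result is that
$$\sup\operatorname{exc}(R)=2\log n+O(\log\log n),\tag{1}$$
where the supremum is over all nondeterministic Lévy fields with $X(\mathcal S)>0$ and all equiprobable partitions into $n$ cells. No moment or regularity conditions are imposed. The results concern $\mathcal D$ itself, not the kernel mixtures that Wolpert and Ickstadt use in their applications.

Section 2 develops the decomposition behind the upper bounds. Section 3 applies it to gamma and stable fields, and section 4 treats arbitrary fields and gives the extremal examples. Section 5 concerns the signs of the correlations. Earlier work is compared in section 6, and section 7 concludes. The theorems are proved in four appendices.

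## 2 Independent Variables Divided by Their Sum

### 2.1 *Notation*

A Lévy random field has Laplace functional
$$\mathrm E\,e^{-X[\phi]}=\exp\Big\{-\eta[\phi]-\iint\big(1-e^{-u\phi(s)}\big)\,\nu(du\,ds)\Big\},\qquad\phi\ge0,$$
where the drift $\eta$ is a finite measure and $\iint(1\wedge u)\,\nu(du\,ds)<\infty$. We always assume $X(\mathcal S)>0$ almost surely.

More generally, let $X_1,\dots,X_n$ be any independent nonnegative random variables with $S\equiv\sum X_i>0$ almost surely. For a field, take $X_i=X(A_i)$. Put
$$D_i=X_i/S,\qquad p_i=\mathrm E D_i,\qquad \sigma_i^2=\operatorname{Var}D_i,$$
$$p=\max_i p_i,\qquad p_*=\min_i p_i,\qquad \kappa=(1-2p)^{-1}.$$
Whenever the correlation matrix $R$ of the $D_i$ appears, we assume that every $\sigma_i>0$. For a symmetric matrix $F$, the trace norm $\|F\|_1$ is the sum of the absolute values of its eigenvalues.

### 2.2 *Second Moments*

Let $\psi_i(t)=-\log\mathrm E\,e^{-tX_i}$ and $\psi=\sum\psi_i$. Each $\psi_i$ is concave and nondecreasing, and $\psi$ increases strictly from $0$ to $\infty$. For $t>0$ let $\mathrm E_t$ denote expectation after tilting by the density $e^{\psi(t)-tS}$. Under $\mathrm E_t$ the $X_i$ are still independent, with means $a_i(t)=\psi_i'(t)$ and variances $b_i(t)=-\psi_i''(t)$.

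We use the latent variable of James et al. (2009). Let $G\sim\mathrm{Ga}(2,1)$ be independent of the $X_i$ and set $T=G/S$. Given the $X_i$, the density of $T$ is $S^2te^{-tS}$. Hence for $h\ge0$,
$$\mathrm E\big[h(X,T)/S^2\big]=\int_0^\infty\mathrm E_t\,h(X,t)\,\mu(dt),\qquad\mu(dt)\equiv te^{-\psi(t)}dt .$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The identity has two consequences:

- The map $g\mapsto g(T)/S$ is an isometry from $L^2(\mu)$ into the square-integrable random variables.
- The variables $N_i\equiv(X_i-a_i(T))/S$ are orthogonal to one another and to the range of this map, with $\mathrm EN_i^2=v_i\equiv\int b_i\,d\mu$.

Here $v_i+\|a_i\|^2=\mathrm ED_i^2\le1$, so both terms are finite. Since $D_i=N_i+a_i(T)/S$,
$$\mathrm E\,D_iD_j=v_i1_{\{i=j\}}+\langle a_i,a_j\rangle .\tag{2}$$
Put $v=\sum v_i$, which is positive unless all the $X_i$ are constant.

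**Lemma 1** *If $p<1/2$ then $v_i\le\kappa\sigma_i^2$. If $p\le1/4$ then also $\sigma_i^2\ge vp_i^2$.*

*Proof.* Summing (2) over $j$, and then over $i$, gives $\langle a_i,\psi'\rangle=p_i-v_i$ and $\|\psi'\|^2=1-v$. By Cauchy–Schwarz,
$$\|a_i\|^2\ge\frac{(p_i-v_i)^2}{1-v}\ge(1+v)(p_i-v_i)^2.$$
Therefore
$$\sigma_i^2=v_i+\|a_i\|^2-p_i^2\ \ge\ (1-2p_i)v_i+v(p_i-v_i)^2\ \ge\ (1-4p_i)v_i+vp_i^2.\qquad\square$$

In particular, when $p\le1/4$ every $\sigma_i$ is positive unless all the $X_i$ are constant.

### 2.3 *The Key Idea*

If the functions $a_i$ are nearly proportional to a single function $g$, then the single random variable $g(T)/S$ accounts for nearly all the correlation. Set $d_i=v_i/\sigma_i^2$ and $\Delta=\operatorname{diag}(d_i)$. When $p<1/2$, Lemma 1 gives $0\le d_i\le\kappa$.

**Lemma 2** *Let $p<1/2$. Write $a_i=c_ig+r_i$, with constants $c_i$ and $g\in L^2(\mu)$, and put $H_{ij}=\langle r_i,r_j\rangle/(\sigma_i\sigma_j)$. Then for some vector $f$,*
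$$R=ff^{\top}+\Delta+F,$$
*where*
$$F_{ii}\le\min\{1-d_i,\ H_{ii}\},\qquad\|F\|_1\le\operatorname{tr}F+4\kappa .$$
*Moreover $\sum_{k\ge2}(\lambda_k-\kappa)_+\le\min\{\|F\|_1,\operatorname{tr}H\}$.*

*Proof.* Let $\zeta=g(T)/S$ and $f_i=\operatorname{Corr}(D_i,\zeta)$, with $f=0$ if $\zeta$ is constant. Let $P$ be the orthogonal projection onto the complement of $\operatorname{span}\{1,\zeta\}$. Then $R-ff^\top$ is the Gram matrix of the variables $PD_i/\sigma_i$.

We have $PD_i/\sigma_i=PW_i$, where $W_i=(N_i+r_i(T)/S)/\sigma_i$. The $W_i$ have Gram matrix $\Delta+H$. Thus $F\equiv R-ff^\top-\Delta$ equals $H-L$, with $L$ positive semidefinite of rank at most two. This gives $F_{ii}\le H_{ii}$, and also $F_{ii}=1-f_i^2-d_i\le1-d_i$.

It also shows that $F$ has at most two negative eigenvalues. Each is at least $-\kappa$, because $\Delta+F$ is a Gram matrix. Hence $\|F\|_1\le\operatorname{tr}F+4\kappa$.

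Finally, Weyl's inequalities give $\lambda_{k+1}(R)\le\kappa+\lambda_k(F)\le\kappa+\lambda_k(H)$. $\square$

### 2.4 *Block Fields*

Our extremal fields are homogeneous on each of finitely many blocks $B_j=[j,j+1)$, $j=0,1,\dots$. The mean measure $\mathrm E\mathcal D$ is then uniform on each block. Put $Y_j=\mathcal D(B_j)$ and $\theta_j=1/(n\,\mathrm EY_j)$.

From each $B_j$ with $j\ge1$, cut $\lfloor1/\theta_j\rfloor$ consecutive intervals of length $\theta_j$. Each has mean $1/n$. The rest of the space has mean an integer multiple of $1/n$, so it too can be cut into cells of mean $1/n$. We call the result a *standard partition*.

Let $Y_j'$ and $s_j$ be the sums of $D_i$ and of $\sigma_i^2$ over the intervals cut from $B_j$. Apply the Courant–Fischer formula to vectors with entries $c_j\sigma_i$ on these intervals and zero elsewhere. For any set $I$ of blocks, each contributing at least one interval, it gives
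$$\lambda_{|I|}\ \ge\ \min_{c\ne0}\frac{\operatorname{Var}\big(\sum_{j\in I}c_jY_j'\big)}{\sum_{j\in I}c_j^2s_j}.\tag{3}$$

## 3 Example: Gamma and Stable Fields

A variable $X_i$ is a *generalized gamma convolution* (Bondesson, 1992) if
$$\psi_i(t)=\eta_it+\int_0^\infty\log(1+t\beta)\,\tau_i(d\beta)\tag{4}$$
for some $\eta_i\ge0$ and some measure $\tau_i$ on $(0,\infty)$.

The gamma field with shape measure $\alpha(ds)$ and scale $\beta(s)$ has $\psi_i(t)=\int_{A_i}\log(1+t\beta(s))\,\alpha(ds)$, so it satisfies (4). So does the stable field with varying exponent $0<\xi(s)<1$, since $t^\xi$ is a constant multiple of $\int\log(1+t\beta)\beta^{-1-\xi}d\beta$. Sums of independent fields of these kinds satisfy (4) as well.

**Theorem 1** *If every $X_i$ satisfies (4) and $p<1/2$, then*
$$\sum_{k\ge2}(\lambda_k-\kappa)_+\le2\kappa,\qquad\text{and so}\qquad\lambda_2\le\frac3{1-2p}.$$
*Conversely, for each $\epsilon>0$ there is a gamma field, with $\beta(s)$ taking at most three values, that has equiprobable partitions with $\lambda_2>3-\epsilon$ for all large $n$.*

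The proof is in Appendix 1. On fine equiprobable partitions the Dirichlet process has $\lambda_2$ near 1. Varying $\alpha(ds)$, $\beta(s)$ and $\xi(s)$ can raise this limit toward 3 and no further.

## 4 Arbitrary Lévy Random Fields

Outside the class (4), no bound independent of $n$ is possible. The following bound, proved in Appendix 2, uses independence alone. It therefore also covers fixed points of discontinuity whose jumps are not infinitely divisible.

**Theorem 2** *Let $X_1,\dots,X_n$ be as in section 2.1, with $p\le1/50$. Let $K^*$ be the positive root of*
$$(1-22p)K=2\log(1/p_*)+3\log(K+1)+6 .$$
*Then $R=ff^\top+\Delta+F$, where $\Delta$ is diagonal with entries in $[0,\kappa]$ and*
$$\sum_{k\ge2}(\lambda_k-\kappa)_+\ \le\ \|F\|_1\ \le\ K^*+6 .$$
*If every $p_i=1/n$, then $K^*=2\log n+3\log\log n+O(1)$.*

For equiprobable partitions the theorem has three concrete consequences.

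- **The correlations nearly factor.** The Frobenius norm is at most the trace norm, so $\sum_{i\ne j}(R_{ij}-f_if_j)^2=O(\log^2n)$. This sum has $n(n-1)$ terms.

- **Neighbors have almost no residual correlation.** Define neighboring cells by any regular graph of degree $m\ge1$. Its adjacency matrix, with the signs of the $F_{ij}$ attached, has operator norm at most $m$. Hence the average of $|R_{ij}-f_if_j|$ over neighboring pairs is at most $\|F\|_1/n\le(2+o(1))(\log n)/n$.

- **Autoregressive correlation cannot be approximated.** Let $R^\circ_{ij}=\rho^{|i-j|}$ with $0<\rho<1$ fixed. The normalized indicators of $\{1,2\},\{3,4\},\dots$ are orthonormal with Rayleigh quotient $1+\rho$, while $\lambda_1(R^\circ)\le(1+\rho)/(1-\rho)$. So $\operatorname{exc}(R^\circ)\ge\rho n/2-O(1)$. By Weyl's inequalities, $R-R^\circ$ has operator norm at least $\rho/2-o(1)$.

### 4.1 *Example: A Cascade of Poisson Fields*

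The bound is attained, up to $O(\log\log n)$, by placing Poisson fields with rapidly decreasing jump sizes on successive blocks. A block receives nearly all the mass when it is the first to contain a jump. These events are rare and disjoint, so the block probabilities are almost uncorrelated.

A block with Poisson rate $K$ contributes an eigenvalue near $K$. It also forces the jumps of later blocks to shrink by a factor of about $e^{-K/2}$. The last block must still have mean larger than $1/n$, so the rates can sum to about $2\log n$. Appendix 3 makes this precise.

**Theorem 3** *Fix $k\ge1$. There are constants $n_k$ and $C_k$ with the following property. Suppose that $n\ge n_k$, that $K_1\ge\dots\ge K_k\ge\log\log n$, and that*
$$K_1+\dots+K_k\le2\log n-(4k+11)\log\log n .$$
*Then some Lévy field on an interval has an equiprobable partition into $n$ cells with*
$$\lambda_{j+1}\ge K_j-C_k,\qquad j=1,\dots,k .$$

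Thus the total $2\log n$ may be divided in any proportions among finitely many eigenvalues.

Since $n(\kappa-1)=O(1)$ for equiprobable partitions, Theorem 2 and the case $k=1$ of Theorem 3 prove (1). Theorem 2 also gives $(k-1)(\lambda_k-\kappa)\le K^*+6$. Taking equal rates in Theorem 3, we find that for each fixed $k\ge2$,
$$\sup\lambda_k=\frac{2\log n}{k-1}+O(\log\log n),$$
with the same supremum as in (1).

## 5 Signs of the Correlations

Inhomogeneity does remove the requirement that all correlations be negative. If the cell means are unconstrained, normalized Lévy fields realize every strict sign pattern that any random probability vector can have.

**Theorem 4** *Let $\mathcal G$ be a graph on $\{1,\dots,n\}$, $n\ge2$. The following are equivalent.*

*(a) Some normalized Lévy field and partition have $\operatorname{Cov}(D_i,D_j)<0$ for all edges of $\mathcal G$ and $\operatorname{Cov}(D_i,D_j)>0$ for all other pairs.*

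*(b) Some random probability vector has these signs.*

*(c) $\mathcal G$ is connected.*

With equal means, however, the neighbors in a regular graph cannot all be positively correlated.

**Theorem 5** *Let $X$ be a Lévy field with characteristics $(\eta,\nu)$. Let $Q$ be the mean of the normalized field with characteristics $(\eta/2,\nu/2)$. Then for disjoint $A$ and $B$,*
$$\mathrm E\,\mathcal D(A)\mathcal D(B)\le Q(A)Q(B).\tag{5}$$
*Consequently:*

*(a) Every regular graph of positive degree on the cells of an equiprobable partition has an edge with $\operatorname{Cov}(D_i,D_j)\le0$.*

*(b) If $\mathcal S$ is a torus and the second moments of $\mathcal D$ are translation invariant, then $\operatorname{Cov}(\mathcal D(A),\mathcal D(B))\le0$ for all disjoint $A$ and $B$.*

Both theorems are proved in Appendix 4.

## 6 Comparisons with Other Work

### 6.1 *Formulas of James, Lijoi and Prünster*

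Integral formulas for the moments of normalized random measures are well known (James et al., 2006, 2009), as are their finite-dimensional versions (Favaro et al., 2011). Formula (2) is of this kind and is not claimed as new.

For homogeneous fields the correlation structure is known completely. Equiprobable cells are then exchangeable, so $R_{ij}=-1/(n-1)$ and $\lambda_2=n/(n-1)$ for $n\ge3$. We know of no earlier bound on the spectrum of $R$, beyond those valid for every random probability vector, that holds uniformly over inhomogeneous fields.

The upper bounds apply equally to normalized infinitely divisible distributions on the simplex, which Arabshahi and Anandkumar (2017) propose for correlated topic proportions.

### 6.2 *Approximations of Pearson, Chayes and Kruskal*

The idea that a common denominator acts as a common factor goes back to Pearson (1897). His approximation to the correlation of two ratios has the product form $f_if_j$. Chayes and Kruskal (1966) gave first-order approximations for proportions formed from uncorrelated variables. Both calculations rest on linearization and are suited to small coefficients of variation. Aitchison (1981) worked instead with log-ratios, whose covariances have a simple exact form under independence.

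Theorem 2 concerns the proportions themselves, and it allows zeros and arbitrarily heavy tails. For equal means, Theorems 2 and 3 determine to leading order the largest possible trace-norm error of a one-factor description.

### 6.3 *Kernel Mixtures and Gaussian Processes*

Correlation can also be supplied by smoothing, as in the applications of Wolpert and Ickstadt (1998), or by a latent Gaussian process (Paisley et al., 2012; Ranganath and Blei, 2018). These constructions escape Theorem 2 because the unnormalized cell masses are dependent.

Even minimal smoothing suffices. If $D$ is a symmetric Dirichlet vector, the cyclic averages $(D_i+D_{i+1})/2$ have correlation eigenvalues $0$ and $\frac n{n-2}\big(1+\cos\frac{2\pi j}n\big)$, $0<j<n$. Their excess is asymptotic to $n/\pi$.

## 7 Conclusions

On a fine equiprobable partition, a normalized Lévy field is a one-factor model up to a small remainder. The excess beyond that factor is bounded for gamma and stable fields. Its supremum over all Lévy fields is $2\log n+O(\log\log n)$, whereas autoregressive correlation needs an excess of order $n$. A modeler who wants spatial correlation of that kind cannot obtain it from any choice of Lévy measure, and must make the unnormalized masses dependent.

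## Appendix 1: Proof of Theorem 1

**Upper bound.** Put $h_\beta(t)=\beta/(1+t\beta)$ and $\tau=\sum\tau_i$. By (4),
$$a_i=\eta_i+\int h_\beta\,\tau_i(d\beta),\qquad v_i=\int\|h_\beta\|^2\,\tau_i(d\beta).$$
By Lemmas 1 and 2, it suffices to find a decomposition $a_i=c_ig+r_i$ with $\|r_i\|^2\le\gamma_iv_i$ and $\sum\gamma_i\le2$.

Suppose first that $\mu$ is infinite. The function $t\psi'(t)=t\sum\eta_i+\int th_\beta(t)\,\tau(d\beta)$ is nondecreasing. If it ever exceeded 2, then $e^{-\psi(t)}$ would be $O(t^{-2-\delta})$ for some $\delta>0$ and $\mu$ would be finite. Letting $t\to\infty$, we see that every $\eta_i=0$ and that $\tau$ has mass at most 2. Take $g=0$ and let $\gamma_i$ be the mass of $\tau_i$. Cauchy–Schwarz gives $\|a_i\|^2\le\gamma_iv_i$.

Now suppose that $\mu$ is finite, and let a bar denote the average with respect to $\mu$. Take $g=1$ and $c_i=\bar a_i$, so that $r_i=\int(h_\beta-\bar h_\beta)\,\tau_i(d\beta)$. The Minkowski and Cauchy–Schwarz inequalities give $\|r_i\|^2\le\gamma_iv_i$ with
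$$\gamma_i=\int\frac{\|h_\beta-\bar h_\beta\|^2}{\|h_\beta\|^2}\,\tau_i(d\beta).$$
Since $0<h_\beta\le\beta$ and $1-h_\beta/\beta=th_\beta$, the integrand satisfies
$$1-\bar h_\beta^{\,2}\big/\overline{h_\beta^2}\ \le\ 1-\bar h_\beta/\beta\ =\ \overline{th_\beta}.$$
Integration by parts now gives
$$\sum\gamma_i\le\overline{t\psi'}=\frac{\int t^2\psi'e^{-\psi}dt}{\int te^{-\psi}dt}\le2 .$$

**Sharpness.** Use blocks $B_0,B_1,B_2$ with total shapes $\alpha_j$ and scales $\beta_j$. Fix $\delta\in(0,1)$, $\alpha_1\in(1,2)$, $\alpha_0\in(0,2-\alpha_1)$ and $\beta_1=1$. Let $G_j\sim\mathrm{Ga}(\alpha_j,1)$, $j=0,1$, be independent. For $\beta_0\ge1$ put $S_0=\beta_0G_0+G_1$ and $Y=G_1/S_0$. Then
$$\mathrm EY^2\ge\tfrac14\Pr[\beta_0G_0\le1\le G_1]\ge c\beta_0^{-\alpha_0},\qquad \mathrm EY\le\mathrm E\Big(\frac{G_1}{\beta_0G_0}\Big)^{3\alpha_0/4}=C\beta_0^{-3\alpha_0/4},$$
with $c,C\in(0,\infty)$ independent of $\beta_0$. Fix $\beta_0$ so large that $\operatorname{Var}Y>(1-\delta)\mathrm EY^2$.

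For the moment give $B_2$ a constant mass $x$, so that $Y_1=G_1/(S_0+x)$ and $Y_2=x/(S_0+x)$. As $x\downarrow0$:

- $Y_1\to Y$ boundedly.
- $\mathrm EY_2\le x\,\mathrm EG_1^{-1}=O(x)$, because $\alpha_1>1$.
- $\mathrm EY_2^2/x^2\uparrow\mathrm ES_0^{-2}=\infty$, because $S_0\le\beta_0(G_0+G_1)$ and $\alpha_0+\alpha_1<2$.

Also $|\operatorname{Cov}(Y_1,Y_2)|\le\mathrm EY_2$. We can therefore fix $x$ so that
$$\operatorname{Var}Y_j>(1-\delta)\mathrm EY_j^2\quad(j=1,2),\qquad|\operatorname{Corr}(Y_1,Y_2)|<\delta .$$
The $Y_j$ are bounded continuous functions of the block masses. So these strict inequalities persist when the constant $x$ is replaced by a gamma mass with large shape $\alpha_2\ge2$ and scale $\beta_2=x/\alpha_2$. This fixes the field.

Within $B_j$ the proportions form a Dirichlet process independent of the block masses. An interval $A\subset B_j$ of length $\theta$ thus has
$$\mathrm E\,\mathcal D(A)^2=\Big(\theta^2+\frac{\theta(1-\theta)}{1+\alpha_j}\Big)\mathrm EY_j^2 .$$
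For standard partitions, $\theta_j\to0$ as $n\to\infty$. Hence $Y_j'\to Y_j$ in $L^2$ and $\limsup s_j\le\mathrm EY_j^2/(1+\alpha_1)$ for $j=1,2$. By (3),
$$\liminf\lambda_2\ge(1-\delta)^2(1+\alpha_1).$$
This exceeds $3-\epsilon$ if $\delta$ is small and $\alpha_1$ is near 2. $\square$

## Appendix 2: Proof of Theorem 2

Multiplying all the $X_i$ by one constant does not change the $D_i$, so assume $\psi(1)=1$. Define $K>1$ and $t_0$ by
$$(K+1)e^{-K}=vp_*^2,\qquad\psi(t_0)=K .$$
Apply Lemma 2 with $g=1_{(0,t_0]}$ and $c_i=a_i(t_0)$. Put
$$J_i(t)=2\psi_i(t)-\psi_i(2t),\qquad J=\sum J_i .$$
Since $\psi_i$ is concave and nondecreasing, $J_i$ is nondecreasing and $0\le J_i\le\psi_i$.

**Step 1: the range $t>t_0$.** Let $\epsilon_i=\sigma_i^{-2}\int_{t_0}^\infty a_i^2\,d\mu$. We have $\sum a_i^2\le(\psi')^2$, and $t\psi'\le\psi$ by concavity. Lemma 1 then gives
$$\sum\epsilon_i\le\frac1{vp_*^2}\int_{t_0}^\infty\psi\psi'e^{-\psi}dt=\frac{(K+1)e^{-K}}{vp_*^2}=1 .$$

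**Step 2: the range $t\le t_0$.** We use the argument of Chapman and Robbins (1951). Let
$$Z=e^{-(t_0-t)X_i}\big/\mathrm E_te^{-(t_0-t)X_i}.$$
Then $a_i(t_0)-a_i(t)=\operatorname{Cov}_t(X_i,Z)$. Concavity gives $\psi_i(t)+\psi_i(2t_0-t)\ge\psi_i(2t_0)$, so
$$\mathrm E_tZ^2=\exp\{2\psi_i(t_0)-\psi_i(t)-\psi_i(2t_0-t)\}\le e^{J_i(t_0)} .$$
By Cauchy–Schwarz, $r_i(t)^2\le b_i(t)\,(e^{J_i(t_0)}-1)$. Integrating against $\mu$,
$$H_{ii}\le d_i\big(e^{J_i(t_0)}-1\big)+\epsilon_i .$$

**Step 3: the trace.** Average the bounds $F_{ii}\le H_{ii}$ and $F_{ii}\le1-d_i$ with weights $e^{-J_i(t_0)}$ and $1-e^{-J_i(t_0)}$. The terms in $d_i$ cancel, leaving
$$F_{ii}\le1-e^{-J_i(t_0)}+\epsilon_i\le J_i(t_0)+\epsilon_i .$$
Since $4\kappa<5$, Lemma 2 gives $\|F\|_1\le J(t_0)+6$.

It remains to show that $J(t_0)\le K^*$. If $K\le K^*$, this follows from $J(t_0)\le\psi(t_0)=K$.

**Step 4: the case $K>K^*$.** The function $y\mapsto(1-22p)y-3\log(y+1)$ is convex, vanishes at zero and tends to infinity. Hence $K^*$ is well defined, and $K>K^*$ implies
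$$(1-22p)K>2\log(1/p_*)+3\log(K+1)+6.$$
By the definition of $K$, this says that
$$v(K+1)^2e^{22pK}<e^{-6}.\tag{6}$$

We show that $\psi$ is then nearly linear up to $t_0$. Because $\psi\le2$ on $[0,2]$,
$$J(1)=\int_0^2\min(t,2-t)\,\big(-\psi''(t)\big)\,dt\le e^2v .$$
Next, $p_i=\int_0^\infty a_ie^{-\psi}dt\ge e^{-1}\psi_i(1)$. By concavity, $\psi_i(t)\le t\psi_i(1)\le ept$ for $t\ge1$. For such $t$ the map $y\mapsto y^t$ is $t$-Lipschitz on $[0,1]$, so
$$\operatorname{Var}e^{-tX_i}\le t^2\operatorname{Var}e^{-X_i}=t^2e^{-\psi_i(2)}\big(1-e^{-J_i(1)}\big)\le t^2J_i(1).$$
Since $J_i(t)=\log\big(1+e^{2\psi_i(t)}\operatorname{Var}e^{-tX_i}\big)$, these estimates yield
$$J(t)\le e^2\,v\,t^2e^{2ept},\qquad t\ge1 .$$
As $8e<22$, inequality (6) gives $J(4K)\le16e^{-4}<1/2$.

Choose an integer $m$ with $2K\le2^m<4K$. Iterating the identity $\psi(2t)=2\psi(t)-J(t)$,
$$2^{-m}\psi(2^m)=1-\sum_{j=0}^{m-1}2^{-j-1}J(2^j)\ge\tfrac12 .$$
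Thus $\psi(2^m)\ge K$, so $t_0\le4K$ and $J(t_0)<1/2<K^*$. $\square$

## Appendix 3: Proof of Theorem 3

Write $\ell=\log n$ and $K_0=\log\ell$. Throughout, $n$ is large and implied constants depend only on $k$. For $0\le j\le k+1$ put
$$w_j=\exp\Big(-\sum_{0\le m<j}K_m\Big),\qquad x_j=\ell^{-2j}\sqrt{w_j}.$$
The $x_j$ decrease from $x_0=1$, and the hypothesis on $\sum K_j$ gives $x_{k+1}\ge\ell^3/n$.

On $B_j$, $0\le j\le k$, use the Lévy measure $K_j\delta_{x_j}(du)\,ds$. On $B_{k+1}$ use the drift $x_{k+1}\,ds$. Then $X(B_j)=x_jM_j$, where $M_0,\dots,M_k$ are independent Poisson variables with means $K_j$ and $M_{k+1}=1$. Note that $\mathrm EM_j^2=O(\ell^2)$.

**Block probabilities.** Let $\Omega_j$ be the event that $j$ is the least index with $M_j>0$. These events partition the sample space, and
$$(1-1/\ell)\,w_j\le\Pr[\Omega_j]\le w_j.$$
We compare $Y_j=x_jM_j/S$ with $1_{\Omega_j}$ on each $\Omega_m$.

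- If $m>j$, both vanish.
- If $m<j$, then $Y_j\le x_jM_j/x_m$, and $M_j$ is independent of $\Omega_m$. So $\mathrm E[Y_j^2;\Omega_m]\le w_m(x_j/x_m)^2\,\mathrm EM_j^2=O(w_j/\ell^2)$.
- If $m=j$, then $0\le1-Y_j\le\ell^{-2}\sum_{i>j}M_i$, and this sum is independent of $\Omega_j$. So $\mathrm E[(1-Y_j)^2;\Omega_j]=O(w_j/\ell^2)$.

Together these give
$$\mathrm E(Y_j-1_{\Omega_j})^2=O(w_j/\ell^2).\tag{7}$$

**Cell lengths.** We have $S\le1+M_0+\dots+M_k$, and the Poisson sum has mean at most $2\ell$. By Markov's inequality, with probability at least $1/2-1/\ell$ both $S\le4\ell+1$ and $M_j\ge1$. Hence $\mathrm EY_j\ge x_j/(20\ell)$, and a standard partition has $\theta_j\le20/\ell^2$.

**Cell variances.** Let $A\subset B_j$ be an interval of length $\theta$. For $j\le k$, the number of jumps in $A$ is binomial $(M_j,\theta)$ given the counts. Therefore
$$\mathrm E\,\mathcal D(A)^2\le\theta^2\,\mathrm EY_j^2+\theta V_j,\qquad V_j\equiv\mathrm E\big[x_j^2M_j/S^2\big].\tag{8}$$
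For $j=k+1$ the same inequality holds with $V_{k+1}=0$.

The variable $x_j^2M_j/S^2$ is at most $Y_j^2$ everywhere, and at most $1/M_j$ on $\Omega_j$. For integers $m\ge1$,
$$\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}.$$
Taking Poisson expectations and using (7) off $\Omega_j$, we get
$$V_j\le w_j\big(K_j^{-1}+3K_j^{-2}+O(\ell^{-2})\big).$$
Now sum (8) over the intervals cut from $B_j$. Since $\mathrm EY_j^2=O(w_j)$ and $K_j\le2\ell$,
$$\frac{s_j}{w_j}\le K_j^{-1}+O(K_j^{-2})\quad(1\le j\le k),\qquad\frac{s_{k+1}}{w_{k+1}}=O(\ell^{-2}).\tag{9}$$

**Eigenvalues.** The leftover interval in $B_j$ has length less than $\theta_j$. Applying (8) to it shows that (7) also holds with $Y_j'$ in place of $Y_j$. For $j\ge1$ the $\Omega_j$ are disjoint and $w_j\le1/\ell$. So the covariance matrix of the variables $Y_j'/\sqrt{w_j}$, $1\le j\le k+1$, differs from the identity by $O(1/\ell)$.

Apply (3) to the blocks $\{1,\dots,j,k+1\}$. By (9) and the ordering of the rates,
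$$\lambda_{j+1}\ge\frac{1-O(1/\ell)}{K_j^{-1}+O(K_j^{-2})}\ge K_j-O(1).\qquad\square$$

## Appendix 4: Proofs of Theorems 4 and 5

**Theorem 4.** Clearly (a) implies (b). Suppose (b) holds and $\mathcal G$ is disconnected, with a component $I$. Then $\sum_{i\in I,\,j\notin I}\operatorname{Cov}(D_i,D_j)$ is positive. But this sum equals $-\operatorname{Var}\sum_{i\in I}D_i$, a contradiction. So (b) implies (c).

To deduce (a) from (c), it suffices to construct independent nonnegative infinitely divisible $X_i$ with the required signs, since these are the block masses of a Lévy field. We use induction on $n$, keeping every $p_i>0$ and starting from $X_1=1$ when $n=1$.

Label the vertices so that deleting vertex $n$ leaves a connected graph, and let $X_1,\dots,X_{n-1}$ realize that graph. Choose a probability vector $y\in\mathbb R^n$ with $y_n>0$, with $y_i=0$ for the neighbors of $n$, and with $y_i>p_i$ for the other $i<n$. This is possible because $n$ has a neighbor.

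Each $X_i$ is the limit in distribution of nonnegative compound Poisson variables $X_i^{(m)}$, which we take independent over $i$. Their sum $S^{(m)}$ vanishes with a probability $\delta_m>0$, and $\delta_m\to0$. Define
$$D^{(m)}=\begin{cases}\big(X_1^{(m)},\dots,X_{n-1}^{(m)},0\big)/S^{(m)}&\text{if }S^{(m)}>0,\\ y&\text{if }S^{(m)}=0.\end{cases}$$
The first $n-1$ coordinates converge in distribution to $(D_1,\dots,D_{n-1})$, so their covariances have the required signs for large $m$. So do the remaining covariances,
$$\operatorname{Cov}\big(D_i^{(m)},D_n^{(m)}\big)=\delta_my_n\big(y_i-\mathrm ED_i^{(m)}\big).$$

Fix such an $m$. The vector $(X_1^{(m)},\dots,X_{n-1}^{(m)},0)+\epsilon y$ has independent infinitely divisible coordinates and a positive sum. Its normalization converges almost surely to $D^{(m)}$ as $\epsilon\downarrow0$. A small $\epsilon$ completes the induction. $\square$

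**Theorem 5.** Let $X'$ and $X''$ be independent fields with characteristics $(\eta/2,\nu/2)$ and total masses $S'$ and $S''$. These masses are almost surely positive, since $\Pr[S'=0]^2=\Pr[S=0]=0$.

Let $a_A$ and $a_B$ be the tilted means of $X(A)$ and $X(B)$. Halving the characteristics halves every Laplace exponent, so $\mathrm E[X'(A)e^{-tS'}]=\frac12a_A(t)e^{-\psi(t)/2}$, and similarly for $X''(B)$. By (2) and the inequality $(S'+S'')^2\ge4S'S''$,
$$\mathrm E\,\mathcal D(A)\mathcal D(B)=\int_0^\infty t\,a_Aa_Be^{-\psi}dt=4\,\mathrm E\frac{X'(A)X''(B)}{(S'+S'')^2}\le\mathrm E\frac{X'(A)}{S'}\;\mathrm E\frac{X''(B)}{S''}.$$
This is (5).

For (a), multiply (5) over the $nm/2$ edges of a regular graph of degree $m$. The product of the $\mathrm ED_iD_j$ is at most $\big(\prod_iQ(A_i)\big)^m\le n^{-nm}$. Hence some edge has $\mathrm ED_iD_j\le n^{-2}=p_ip_j$.

For (b), the mean $\mathrm E\mathcal D(A)=\mathrm E\,\mathcal D(A)\mathcal D(\mathcal S)$ is translation invariant, so it equals the normalized volume $|A|$. Apply (5) to $A+s$ and $B+s$, take square roots, and average over the torus. By Cauchy–Schwarz and Fubini's theorem,
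$$\sqrt{\mathrm E\,\mathcal D(A)\mathcal D(B)}\le\int\sqrt{Q(A+s)\,Q(B+s)}\,ds\le\sqrt{|A|\,|B|}.\qquad\square$$

## Bibliography

- Aitchison, J., (1981), "A new approach to null correlations of proportions," *Mathematical Geology*, 13, 175–189.
- Arabshahi, F. and Anandkumar, A., (2017), "Spectral methods for correlated topic models," in *Proceedings of AISTATS 2017*; arXiv:1605.09080.
- Bondesson, L., (1992), *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, volume 76 of *Lecture Notes in Statistics*, New York: Springer-Verlag.
- Chapman, D. G. and Robbins, H., (1951), "Minimum variance estimation without regularity assumptions," *Annals of Mathematical Statistics*, 22, 581–586.
- Chayes, F. and Kruskal, W., (1966), "An approximate statistical test for correlations between proportions," *Journal of Geology*, 74, 692–702.
- Favaro, S., Hadjicharalambous, G., and Prünster, I., (2011), "On a class of distributions on the simplex," *Journal of Statistical Planning and Inference*, 141, 2987–3004.
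- James, L. F., Lijoi, A., and Prünster, I., (2006), "Conjugacy as a distinctive feature of the Dirichlet process," *Scandinavian Journal of Statistics*, 33, 105–120.
- James, L. F., Lijoi, A., and Prünster, I., (2009), "Posterior analysis for normalized random measures with independent increments," *Scandinavian Journal of Statistics*, 36, 76–97.
- Lijoi, A., Prünster, I., and Zhang, J., (2026), "Ferguson's Dirichlet process breakthrough: a lasting legacy," arXiv:2606.24519.
- Paisley, J., Wang, C., and Blei, D. M., (2012), "The discrete infinite logistic normal distribution," *Bayesian Analysis*, 7; arXiv:1103.4789.
- Pearson, K., (1897), "On a form of spurious correlation which may arise when indices are used in the measurement of organs," *Proceedings of the Royal Society of London*, 60, 489–498.
- Ranganath, R. and Blei, D. M., (2018), "Correlated random measures," *Journal of the American Statistical Association*, 113, 417–430.
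- Regazzini, E., Lijoi, A., and Prünster, I., (2003), "Distributional results for means of normalized random measures with independent increments," *Annals of Statistics*, 31, 560–585.
- Wolpert, R. L. and Ickstadt, K., (1998), "Simulation of Lévy random fields," in *Practical Nonparametric and Semiparametric Bayesian Statistics*, eds. D. Dey, P. Müller, and D. Sinha, volume 133 of *Lecture Notes in Statistics*, 227–242, New York: Springer-Verlag.
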